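\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[An explicit linear test for KdV-type equations]{An explicit linear test for the small-time approximate controllability of KdV-type equations on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Mondal: the KdV and Kawahara equations on the torus are approximately controllable in small time by a four-dimensional force that is affine in the initial and target states. We linearize the inviscid Burgers equation around a single travelling cosine wave. The resulting control problem is a convolution equation, which is solved by a geometric series, and one energy estimate then handles the nonlinear equation. The control is given by a formula and is the same for every order of dispersion $2j+1\ge3$. For integers $s\ge0$ and mean-zero states in a bounded set of $H^{s+2j+1}$, the error in $H^s$ at time $T\tau$ is $O(|\log\tau|^{-(2j+1)})$ as $\tau\to0^+$.
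\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model description}
This note concerns real-valued solutions on $\T=\R/2\pi\mathbb Z$ of
\[
\partial_tu+\mathcal L_ju+u\,\partial_xu=0,\qquad \mathcal L_j:=(-1)^{j+1}\partial_x^{2j+1},
\]
where $j\ge1$ is an integer. The main examples are the Korteweg--de Vries (KdV) equation, $j=1$, and the Kawahara equation, $j=2$.

\subsection{The control problem}
We add a force $\eta$ and consider
\begin{equation}\label{ctrl}
\partial_tu+\mathcal L_ju+u\,\partial_xu=\eta,\qquad u(0)=u^0 .
\end{equation}
The aim is to bring $u$ close to a given state $u^1$ in a short time. The force should depend affinely on $(u^0,u^1)$ and take values in the larger of the two spaces
\[
\mathcal G:=\operatorname{span}\{\sin x,\cos x\}\ \subset\ \mathcal H:=\operatorname{span}\{\sin x,\cos x,\sin2x,\cos2x\}.
\]

\subsection{Function spaces}
For an integer $m\ge0$, the real Sobolev space $H^m=H^m(\T)$ carries the scalar product $\langle f,g\rangle_m=\sum_{k=0}^m\int_\T\partial_x^kf\,\partial_x^kg\,dx$ and the norm $\|\cdot\|_m$. Its subspace of mean-zero functions is $H^m_0$. We write
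\[
\widehat f(n)=\frac1{2\pi}\int_\T f(x)e^{-inx}\,dx,\qquad P_Nf=\sum_{|n|\le N}\widehat f(n)e^{inx}.
\]
Solutions are understood in the sense of distributions and are sought in
\[
\mathcal Y^m_T:=L^\infty((0,T);H^m)\cap C([0,T];H^{m-1}),\qquad m\ge2j+1.
\]

\subsection{Main result}
We prove the following statement.

\begin{theorem}\label{main}
Let $T>0$. For each $\tau\in(0,1)$ there are a function $\kappa_\tau\in C^\infty([0,T\tau];\mathcal H)$ and a bounded linear operator of finite rank
\[
\mathcal C_\tau:H^0_0\times H^0_0\to L^2((0,T\tau);\mathcal G),
\]
both depending only on $T$ and $\tau$, such that the following holds. Let $j\ge1$ and $s\ge0$ be integers, let $m=s+2j+1$, and let $M>0$. There exist $\tau_0\in(0,1)$ and $C>0$ such that, for $0<\tau<\tau_0$ and $u^0,u^1\in H^m_0$ with $\|u^0\|_m,\|u^1\|_m\le M$, problem \eqref{ctrl} with the $\mathcal H$-valued control
\begin{equation}\label{form}
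\eta=\mathcal C_\tau(u^0,u^1)+\kappa_\tau
\end{equation}
has a unique solution $u\in\mathcal Y^m_{T\tau}$, and
\begin{equation}\label{rate}
\|u(T\tau)-u^1\|_s\le C\,|\log\tau|^{-(2j+1)}.
\end{equation}
In particular, $u(T\tau)\to u^1$ in $H^s$ as $\tau\to0^+$, uniformly for $u^0,u^1$ in bounded subsets of $H^{s+2j+1}_0$.
\end{theorem}

The restriction of $\mathcal C_\tau$ to $H^s_0\times H^s_0$ is again bounded and of finite rank. The cases $j=1,2$ therefore give all the assertions of Mondal's theorem \cite[Theorem 1.1]{Mon25}, with $\kappa_{\tau,j}=\kappa_\tau$.

\subsection{Main contributions of the present work}
The main contribution is a simpler proof. In \cite{Mon25}, the linearized equation is treated by means of a saturating chain of subspaces, an observable family of irregular functions of time, an inductive duality argument, and an abstract theorem on approximate right inverses. Here these four ingredients are replaced by the geometric series \eqref{series}. For the nonlinear equation, \cite{Mon25} distinguishes several cases of $(j,s)$, using nonlinear multipliers and nonlinear interpolation. We use one standard $H^m$ estimate for all $j$ and $s$.

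The proof also gives a little more. It produces a formula for the control and the rate \eqref{rate}, and it covers all $j\ge1$. Moreover, the whole control, including $\kappa_\tau$, is independent of $j$ and $s$.

\subsection{Literature on dispersive equations}
\subsubsection{Well-posedness}
For the periodic Cauchy problem at low regularity, see \cite{Bou93,CKSTT03} for KdV and \cite{Kat12} for the Kawahara equation. We do not need these results, since the classical energy method, in the form used by Kato \cite{Kat72} for fluids, provides our solutions. By uniqueness in $\mathcal Y^m_T$, they agree with the solutions in $C([0,T];H^m)$ used in \cite{Mon25}.

\subsubsection{Controllability}
Forces supported in an open subset of $\T$ are studied in \cite{RZ96,LRZ10,ZZ15}. Approximate controllability in a prescribed time by $\mathcal G$-valued forces, with no claim of affine dependence on the data, is due to Chen \cite{Che23} for KdV and to Ahamed and Mondal \cite{AM25} for the Kawahara equation. Zhao \cite{Zha26} treats the Benjamin--Ono equation. We do not return to the prescribed-time problem, which also appears as a corollary in \cite{Mon25}.

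\subsection{Methodology and related literature}
\subsubsection{Finite-dimensional forces}
The control of fluid equations through a few Fourier modes goes back to Agrachev and Sarychev \cite{AS05}. Nersesyan \cite{Ner21} obtained controls of the form \eqref{form} for the Navier--Stokes system by a linear test, based on the observable families and approximate right inverses of \cite{KNS20}. This is the method adapted in \cite{Mon25}. De Nitti, Rissel and Xu \cite[Proposition 3.3]{DRX26} give a concise version of its duality argument for a magnetic induction equation, again using observable families and saturation.

\subsubsection{Return method}
The idea of linearizing around a large, fast trajectory that starts and ends at rest is Coron's \cite{Cor96,Cor07}. Chapouly \cite{Cha09} applied it to KdV with trajectories of the inviscid Burgers equation. We keep this framework. In particular, the substitution in Section~\ref{sec4} is the one used in \cite{Ner21,Mon25}.

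\subsubsection{Our approach}
What changes is the choice of trajectory. Up to a change of time, we take the wave $\sqrt3\cos(x+2t)$. In the frame of the wave, a particle carried by this velocity field obeys $\dot\theta=2+\sqrt3\cos\theta$, whose period is $2\pi$. So after time $2\pi$ every particle is back at its initial position on $\T$. Along these characteristics a $\mathcal G$-valued force acts by convolution with an explicit kernel. None of the Fourier coefficients of positive index of this kernel vanishes, and we find the control by dividing by them.

The fact that sinusoidal velocity fields move the circle by M\"obius transformations is classical, and is familiar from the theory of coupled oscillators \cite{MMS09}. Integration along characteristics has been used to localize finite-dimensional controls in \cite{NR22,DRX26}.

\subsection{Structure of the paper}
Section~\ref{sec2} contains the energy estimate, and Section~\ref{sec3} solves the linear control problem. Section~\ref{sec4} compares the linear and nonlinear equations. Theorem~\ref{main} is proved in Section~\ref{sec5}.

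\section{Existence and properties}\label{sec2}
From now on we fix $T>0$ and integers $j\ge1$, $s\ge0$, and we set $m=s+2j+1\ge3$. After rescaling, \eqref{ctrl} will take the form
\begin{equation}\label{scaled}
\partial_ty+\partial_x(wy)+\tau\,(\mathcal L_jy+y\,\partial_xy)=g,\qquad y(0)=u^0,
\end{equation}
where $w\in C^\infty([0,T]\times\T;\R)$ is given and $\tau>0$.

\begin{proposition}\label{energy}
There is a constant $K\ge1$, depending only on $m$, $T$ and $w$, with the following property. If $u^0\in H^m$, $g\in C([0,T];H^m)$ and $R>0$ satisfy
\begin{equation}\label{small}
\|u^0\|_m\le R,\qquad \sup_{0\le t\le T}\|g(t)\|_m\le R,\qquad \tau KR<1,
\end{equation}
then \eqref{scaled} has a unique solution $y\in\mathcal Y^m_T$, and $\|y(t)\|_m\le KR$ on $[0,T]$.
\end{proposition}

\begin{proof}
We use the standard inequality
\begin{equation}\label{kato}
|\langle f\,\partial_xy,y\rangle_m|\le C\|f\|_m\|y\|_m^2,\qquad f,y\in C^\infty(\T;\R).
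\end{equation}
To check it, expand $\partial_x^k(f\,\partial_xy)$ for $k\le m$ by the Leibniz rule and integrate against $\partial_x^ky$. The term $f\,\partial_x^{k+1}y$ gives $-\frac12\int_\T\partial_xf\,(\partial_x^ky)^2dx$. In each remaining term $\partial_x^lf\,\partial_x^{k+1-l}y$, both orders are at most $m$ and one is at most $m-1$. So \eqref{kato} follows from $H^1\subset L^\infty$.

Let $y_n=P_ny_n$ solve the Galerkin system of ordinary differential equations
\[
\partial_ty_n=P_n\big[g-\partial_x(wy_n)-\tau(\mathcal L_jy_n+y_n\partial_xy_n)\big],\qquad y_n(0)=P_nu^0 .
\]
We have $\langle\mathcal L_jy_n,y_n\rangle_m=0$ and $\|y_n\partial_xw\|_m\le C\|y_n\|_m$. Applying \eqref{kato} with $f=w$ and with $f=y_n$, we get
\[
\frac d{dt}\|y_n\|_m^2\le C_0\big(1+\tau\|y_n\|_m\big)\|y_n\|_m^2+R^2,\qquad C_0=C_0(m,w).
\]
As long as $\tau\|y_n\|_m\le1$, Gronwall's lemma gives $\|y_n\|_m\le KR$ with $K=\sqrt{1+T}\,e^{C_0T}$. Since $\tau KR<1$, the quantity $\tau\|y_n\|_m$ never reaches $1$. Hence $y_n$ exists on $[0,T]$ and satisfies this bound there.

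By the equation, $\partial_ty_n$ is bounded in $L^\infty((0,T);L^2)$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,T];L^2)$, and then in $C([0,T];H^{m-1})$ because of the $H^m$ bound. The limit solves \eqref{scaled} and inherits the bound.

Finally, if $y,\tilde y\in\mathcal Y^m_T$ are solutions, then $z=y-\tilde y$ satisfies $\partial_tz+\tau\mathcal L_jz+\partial_x(qz)=0$ with $q=w+\tau(y+\tilde y)/2$. Thus $\frac d{dt}\|z\|_0^2=-\int_\T z^2\,\partial_xq\,dx$. As $\partial_xq$ is bounded and $z(0)=0$, we have $z=0$.
\end{proof}

\section{Transport equation with finite-dimensional control}\label{sec3}
For $\tau=0$, equation \eqref{scaled} is the linearized Burgers equation $\partial_ty+\partial_x(wy)=g$. We now choose $w$ so that its control problem can be solved in closed form.

\subsection{The return trajectory}
For the rest of the paper, let
\begin{equation}\label{w}
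a(t):=\pi\Big(1-\cos\frac{\pi t}T\Big),\qquad w(t,x):=\sqrt3\,a'(t)\cos\big(x+2a(t)\big).
\end{equation}
Then $a(0)=0$, $a(T)=2\pi$, and $w(0)=w(T)=0$.

Put $\rho=1/\sqrt3$ and define a smooth function $\phi:\R\to\R$ by
\begin{equation}\label{mobius}
e^{i\phi(x)}=\frac{e^{ix}-\rho}{1-\rho e^{ix}},\qquad\phi(0)=0.
\end{equation}
This is possible because the quotient has modulus one. Differentiating, we obtain
\begin{equation}\label{series}
e^{i\phi(x)}\phi'(x)=\frac{(1-\rho^2)e^{ix}}{(1-\rho e^{ix})^2}=\sum_{n\ge1}b_ne^{inx},\qquad b_n:=(1-\rho^2)\,n\rho^{n-1}\ge2^{-n}.
\end{equation}
Divide \eqref{series} by \eqref{mobius}, and note that $1+\rho e^{i\phi(x)}=(1-\rho^2)/(1-\rho e^{ix})$. This gives
\begin{equation}\label{ode}
\phi'(x)=\frac{1-\rho^2}{|1-\rho e^{ix}|^2}=\frac{|1+\rho e^{i\phi(x)}|^2}{1-\rho^2}=2+\sqrt3\cos\phi(x).
\end{equation}
The second expression is the Poisson kernel, which is positive and has integral $2\pi$. So $\phi(x+2\pi)=\phi(x)+2\pi$, and $\phi$ induces a smooth diffeomorphism of $\T$. Consequently
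\[
Sf:=(f\circ\phi)\,\phi'
\]
is an isomorphism of $H^k$ for every integer $k\ge0$, and it preserves the mean. We also set
\[
X(t,x):=\phi(x+a(t))-2a(t),\qquad (S_tf)(x):=f(X(t,x))\,\partial_xX(t,x),
\]
and, for a function $f$ of $(t,x)$,
\[
\mathcal Af:=S^{-1}\int_0^TS_tf(t)\,dt .
\]

\begin{proposition}\label{transport}
Every $y\in H^1((0,T)\times\T)$ satisfies
\begin{equation}\label{duhamel}
y(T)-y(0)=\mathcal A\big(\partial_ty+\partial_x(wy)\big).
\end{equation}
Moreover, $\mathcal A$ is bounded from $L^1((0,T);H^s)$ to $H^s$.
\end{proposition}

\begin{proof}
By \eqref{ode},
\[
\partial_tX=a'\big(\phi'(x+a)-2\big)=\sqrt3\,a'\cos(X+2a)=w(t,X).
\]
The chain rule, which is valid for $H^1$ functions under the diffeomorphism $(t,x)\mapsto(t,X(t,x))$, therefore gives
\[
\partial_t(S_ty)=S_t\big(\partial_ty+w\,\partial_xy+y\,\partial_xw\big).
\]
Since $X(0,\cdot)=\phi$ and $X(T,\cdot)=\phi-2\pi$, we have $S_0=S_T=S$. Integration over $[0,T]$ yields \eqref{duhamel}. Each $S_t$ is $S$ composed with two translations, so it has the same norm on $H^s$ as $S$. This proves the last assertion.
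\end{proof}

\subsection{An explicit finite-dimensional control}
For $h\in H^0_0$ and an integer $N\ge0$, define
\begin{equation}\label{G}
(G_Nh)(t,x):=\frac{a'(t)}\pi\operatorname{Re}\Big[e^{i(x+2a(t))}\sum_{n=1}^N\frac{\widehat{Sh}(n)}{b_n}\,e^{-ina(t)}\Big].
\end{equation}
The map $G_N:H^0_0\to C^\infty([0,T];\mathcal G)$ is linear and has rank at most $2N$.

\begin{proposition}\label{inverse}
For $h\in H^0_0$ we have $\mathcal AG_Nh=S^{-1}P_NSh$. Furthermore, with $C$ independent of $N$ and $h$,
\begin{align}
\sup_{0\le t\le T}\|(G_Nh)(t)\|_m&\le C\,2^N\|h\|_0, && h\in H^0_0,\label{cost}\\
\|\mathcal AG_Nh-h\|_s&\le C\,(N+1)^{-(2j+1)}\|h\|_m, && h\in H^m_0.\label{error}
\end{align}
\end{proposition}

\begin{proof}
The operator $S_t$, extended to complex functions, commutes with taking real parts. By \eqref{series}, it maps $e^{i(x+2a)}$ to
\[
e^{i\phi(x+a)}\phi'(x+a)=\sum_{k\ge1}b_ke^{ik(x+a)},\qquad a=a(t),
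\]
and the series converges uniformly. Taking $a$ as the variable of integration, we find
\[
\int_0^TS_t(G_Nh)(t)\,dt
=\frac1\pi\operatorname{Re}\sum_{n=1}^N\sum_{k\ge1}\frac{b_k}{b_n}\,\widehat{Sh}(n)\,e^{ikx}\int_0^{2\pi}e^{i(k-n)a}\,da
=2\operatorname{Re}\sum_{n=1}^N\widehat{Sh}(n)e^{inx}.
\]
The right side equals $P_NSh$, because $Sh$ is real and has mean zero. This proves the identity.

Estimate \eqref{cost} follows from $|\widehat{Sh}(n)|\le C\|h\|_0$ and $b_n\ge2^{-n}$. For \eqref{error}, write $h-\mathcal AG_Nh=S^{-1}(I-P_N)Sh$ and use $\|(I-P_N)f\|_s\le(N+1)^{s-m}\|f\|_m$.
\end{proof}

\section{Closeness of the linear and nonlinear solutions in small time}\label{sec4}
By \eqref{duhamel}, the force $g$ takes the linearized equation from $u^0$ to $u^0+\mathcal Ag$. We show that \eqref{ctrl} reaches nearly the same state at time $T\tau$. Define
\begin{equation}\label{kappa}
\kappa_\tau(t):=\big[\tau^{-2}(\partial_tw+w\,\partial_xw)-\tau^{-1}\partial_xw\big](t/\tau),\qquad 0\le t\le T\tau .
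\end{equation}
The functions $\partial_tw$ and $\partial_xw$ take values in $\mathcal G$, and $w\,\partial_xw=-\frac32(a')^2\sin(2x+4a)$. Hence $\kappa_\tau\in C^\infty([0,T\tau];\mathcal H)$.

\begin{proposition}\label{close}
Let $u^0$, $g$, $R$ and $\tau$ be as in Proposition~\ref{energy}, with $w$ given by \eqref{w}. Then \eqref{ctrl} with $\eta(t)=\tau^{-1}g(t/\tau)+\kappa_\tau(t)$ has a unique solution $u\in\mathcal Y^m_{T\tau}$, and
\[
\|u(T\tau)-u^0-\mathcal Ag\|_s\le C\tau(R+R^2),
\]
where $C$ depends only on $j$, $s$ and $T$.
\end{proposition}

\begin{proof}
Write $u(\tau t)=\tau^{-1}w(t)+y(t)$ for $0\le t\le T$. Since $\partial_x^2w=-w$, we have $\mathcal L_jw=-\partial_xw$ for every $j$. The left side of \eqref{ctrl} at time $\tau t$ is therefore
\[
\kappa_\tau(\tau t)+\tau^{-1}\big(\partial_ty+\partial_x(wy)\big)+\mathcal L_jy+y\,\partial_xy .
\]
As $w(0)=0$, it follows that $u$ solves \eqref{ctrl} if and only if $y$ solves \eqref{scaled}. Proposition~\ref{energy} gives existence, uniqueness and $\|y(t)\|_m\le KR$. Because $m=s+2j+1$ and $H^{s+1}$ is an algebra,
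\begin{equation}\label{remainder}
\|\mathcal L_jy+y\,\partial_xy\|_s\le\|y\|_m+\tfrac12\|y^2\|_{s+1}\le C(R+R^2).
\end{equation}
In particular, \eqref{scaled} shows that $y\in H^1((0,T)\times\T)$. Using $w(T)=0$, \eqref{duhamel} and \eqref{scaled}, we get
\[
u(T\tau)=y(T)=u^0+\mathcal Ag-\tau\,\mathcal A(\mathcal L_jy+y\,\partial_xy).
\]
The estimate now follows from \eqref{remainder} and the boundedness of $\mathcal A$.
\end{proof}

\section{Proof of the main result}\label{sec5}
It remains to let $N$ grow slowly as $\tau$ decreases.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\kappa_\tau$ be given by \eqref{kappa}, and put
\[
N:=\Big\lfloor\tfrac14\log_2\tfrac1\tau\Big\rfloor,\qquad
\mathcal C_\tau(u^0,u^1)(t):=\tau^{-1}\big(G_N(u^1-u^0)\big)(t/\tau).
\]
These definitions involve only $T$ and $\tau$. The operator $\mathcal C_\tau$ is linear and has rank at most $2N$. By \eqref{cost}, it is bounded from $H^0_0\times H^0_0$ to $L^2((0,T\tau);\mathcal G)$.

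Let $u^0,u^1\in H^m_0$ have norms at most $M$, and set $h=u^1-u^0$ and $g=G_Nh$. Since $2^N\le\tau^{-1/4}$, estimate \eqref{cost} shows that the first two conditions in \eqref{small} hold with $R=C_1M\tau^{-1/4}$, for some $C_1=C_1(m,T)\ge1$. The third condition reads $KC_1M\tau^{3/4}<1$, and it holds for all $\tau$ below some $\tau_0=\tau_0(m,T,M)\in(0,1)$. For such $\tau$, Proposition~\ref{close} provides the unique solution $u$ corresponding to the control \eqref{form}. Combining its estimate with \eqref{error}, we obtain
\[
\|u(T\tau)-u^1\|_s\le\|u(T\tau)-u^0-\mathcal Ag\|_s+\|\mathcal AG_Nh-h\|_s\le C\tau^{1/2}+C(N+1)^{-(2j+1)},
\]
where $C$ depends only on $j$, $s$, $T$ and $M$. Since $N+1>\frac14\log_2\frac1\tau$ and $\tau^{1/2}|\log\tau|^{2j+1}$ is bounded on $(0,1)$, this proves \eqref{rate}.
\end{proof}

\end{document}
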